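# Bounds on the Bayes Error Given Logarithmically Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $G$ classes has the same first $n$ moments as a Gaussian. If the covariances are equal, we show that $(\ln G)^{1+o(1)}$ moments are necessary and sufficient to force the worst-case Bayes error down to the Gaussian one, uniformly over dimension, means and priors. Past this point the largest excess error is $\sqrt{\ln G}/n$, up to powers of $\ln n$. With unrestricted covariances the required number of moments is $G^{2+o(1)}$.

## I. Introduction

Linear and quadratic discriminant analysis (LDA and QDA) model each class by a Gaussian, with equal and unequal covariances respectively. Frigyik and Gupta [1] asked how far the error of such a model can be trusted. They showed that other distributions with the same two moments can have a much larger Bayes error, especially when the variances differ. Checking more moments excludes more of these distributions. This paper asks: how many moments must be checked before the Gaussian Bayes error becomes a guarantee?

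We give lower and upper bounds that nearly match. Let $\Gamma_L(G,n)$ be the largest amount by which the Bayes error of $G$ classes can exceed that of an LDA model with the same first $n$ moments. We prove that, as $G\to\infty$,

$$
\Gamma_L(G,n)\to\begin{cases}1&\text{if } n\le(1-\eta)\ln G\text{ for a fixed }\eta>0,\\ 0&\text{if } n/\big(\ln G\,(\ln\ln G)^2\big)\to\infty .\end{cases}
$$

We also prove that, for all $G,n\ge2$ with $n\ge C\ln G\,\ln^6 n$,

$$
c\,\frac{\sqrt{\ln G}}{n}\;\le\;\Gamma_L(G,n)\;\le\;C\,\frac{\sqrt{\ln G}\,\ln^6 n}{n}.
$$

If an arbitrarily small fixed loss in signal-to-noise ratio is allowed, the factor $(\ln\ln G)^2$ disappears and the required number of moments has exact order $\ln G$. For QDA the corresponding transition occurs between $G^2$ and $G^2\ln^4G$ moments. Thus the advantage of equal variances observed in [1] becomes exponential when there are many classes.

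Each upper bound is achieved by an explicit classifier built from the Gaussian model alone. The LDA results also apply to every code with $G$ codewords on the Gaussian channel. Its error probability remains nearly achievable under any noise with about $\ln G$ Gaussian moments, even if the noise law is chosen separately for each codeword with knowledge of the code. In comparison, Lapidoth's robustness theorem [2] concerns random codebooks and noise independent of the input.

The case of two classes and two moments is treated in [3]–[5]. For two classes, Lasserre [6] gives moment relaxations that converge as $n\to\infty$. For many classes, one can apply results on moment matching to each decision region, which in LDA is an intersection of $G-1$ halfspaces. The bounds of this kind known to us are polynomial in $G$, namely $O(G^6)$ moments [7] and $\tilde O(G^3)$ moments [8]. Logarithmic bounds appear in [9] for a different question, in which the moments are conditioned on lying in the intersection. Diakonikolas and Kane [10] obtain nearly optimal bounds for a single polynomial threshold function by filtering Hermite expansions. We adapt their argument for QDA. For LDA we need a filter with a different property: it must be almost a contraction for all Gaussians with means in a large ball at once.

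Section II fixes notation. Section III gives the lower bounds, using truncated moment problems as in [1]. Section IV proves a dimension-free comparison inequality and deduces the upper bounds for LDA. Section V treats QDA, and Section VI lists open questions. The cited results that we use are stated in the appendix as (A1)–(A6).

## II. Bayes Error and Matching Moments

There are $G\ge2$ classes, with priors $\pi_i>0$ and class-conditional probability measures $P_i$ on $\mathbb R^d$. A *classifier* is a measurable map $h=(h_1,\dots,h_G)$ with $h_i\ge0$ and $\sum_ih_i\le1$. It outputs class $i$ with probability $h_i(x)$, and any remaining probability counts as an error. Its *accuracy* is $\sum_i\pi_i\int h_i\,dP_i$. The Bayes error is one minus the largest accuracy.

Write $\nu\equiv_n\nu'$ if the two measures give the same finite integral to every polynomial of total degree at most $n$. Given nondegenerate Gaussians $\mathcal N(\mu_i,\Sigma_i)$, let $B$ be their Bayes error. Let $B_n$ be the supremum of the Bayes error over all $P_i\equiv_n\mathcal N(\mu_i,\Sigma_i)$. Define

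$$
\Gamma_L(G,n)=\sup_{\Sigma_1=\dots=\Sigma_G}(B_n-B),\qquad \Gamma_Q(G,n)=\sup_{\Sigma_1,\dots,\Sigma_G}(B_n-B),
$$

where both suprema also range over $d$, the priors and the means. When the covariances are equal, we change coordinates to make them the identity and write $B(\mu)$ and $B_n(\mu)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\gamma_\theta=\mathcal N(\theta,I)$ and $\gamma=\gamma_0$. Let $\varphi$ be the density of $\gamma$, and let $\|\cdot\|_\theta$ be the norm of $L^2(\gamma_\theta)$. This space is the orthogonal sum of the Hermite levels $k=0,1,\dots$. On level $k$, the operator $N_\theta=-\Delta+\langle x-\theta,\nabla\rangle$ is multiplication by $k$. We write $\Pi_k$ for the projection onto level $k$ when $\theta=0$.

The operator $\langle v,\nabla\rangle$ maps level $k$ to level $k-1$ with norm at most $|v|\sqrt k$. Translation by $v$ is its exponential. In $L^2(\gamma)$, multiplication by $\langle v,x\rangle$ is the sum of this operator and its adjoint. Hence, for a polynomial $q$ of degree at most $k$, $v\in\mathbb R^d$ and $z\in\mathbb C$,

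$$
\|q(\cdot+zv)\|_\theta\le e^{|z||v|\sqrt k}\|q\|_\theta,\qquad \|\langle v,x\rangle q\|_0\le2|v|\sqrt{k+1}\,\|q\|_0. \tag{II.1}
$$

In particular, $\|q\|_\theta$ and $\|q\|_0$ differ by a factor of at most $e^{|\theta|\sqrt k}$.

## III. Lower Bounds for Worst-Case Bayes Error

The method of [1] places a prescribed mass in a distribution and solves a truncated moment problem for the rest. We apply it one coordinate at a time. A related product construction is used in [9].

**Lemma III.1.** *Let $\sigma$ be a finite positive measure on $\mathbb R$ such that $\int q^2d\sigma<\int q^2d\gamma$ for every nonzero polynomial $q$ of degree at most $m$. Then there is a probability measure $\nu\ge\sigma$ with $\nu\equiv_{2m}\gamma$.*

*Proof.* The moments of $\gamma-\sigma$ through degree $2m$ have a positive definite Hankel matrix. By (A1) they are the moments of a positive measure. Add that measure to $\sigma$. ∎

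**Theorem III.1.**

*(a) For each $\eta\in(0,1)$ there are $t<1$ and, for each $G$, equally likely classes with means $\mu$, such that as $G\to\infty$,*

$$B(\mu)\to0,\qquad B(t\mu)\to0,\qquad B_n(\mu)\to1\quad\text{for } n\le(1-\eta)\ln G.$$

*(b) For all $G$ and $n\ge1$, $\Gamma_Q(G,n)\ge1-C\sqrt n/G$.*

*Proof.* Take equal priors and $d=G$. In class $i$ let the coordinates be independent. Give coordinate $i$ a Gaussian law $\alpha$, and let the others be standard normal.

Fix $m\ge n/2$, $b>0$ and $\lambda\in(0,1)$. By Cauchy–Schwarz and (A2), every polynomial $q$ of degree at most $m$ satisfies $q(x)^2\le H\|q\|_0^2$ for $|x|\le b$, where

$$H=\lambda^{-m}(1-\lambda^2)^{-1/2}\exp\Big(\frac{\lambda b^2}{1+\lambda}\Big).$$

Lemma III.1 therefore gives $\nu\equiv_n\gamma$ with $\nu\ge\alpha|_{[-b,b]}/(2H)$.

Replace all the standard normal coordinates by independent coordinates with law $\nu$. This preserves the moments through degree $n$. The part of the new $P_i$ on which $|x_i|\le b$ is at most $2H\nu^{\otimes G}$. Since every classifier has $\sum_ih_i\le1$,

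$$1-B_n\le\alpha(|x|>b)+2H/G. \tag{III.1}$$

For (a), take $m=\lceil n/2\rceil$, $\lambda=e^{-2\sqrt\eta}$, and

$$\alpha=\mathcal N\big((1+\kappa)\sqrt{2\ln G},\,1\big),\qquad b=(1+2\kappa)\sqrt{2\ln G}.$$

Then, with a constant $C_\eta$ depending only on $\eta$,

$$H\le C_\eta\,G^{\,(1-\eta)\sqrt\eta+(1+2\kappa)^2(1-\tanh\sqrt\eta)}.$$

Because $\tanh y\ge y-y^3/3$, the exponent at $\kappa=0$ is at most $1-\frac23\eta^{3/2}$. Fix $\kappa>0$ small enough to keep it below one. Both terms in (III.1) then tend to zero. In the Gaussian model with means $t\mu$, choosing the largest coordinate has vanishing error whenever $t(1+\kappa)>1$.

For (b), take $\alpha=\mathcal N(0,s^2)$, $b=1$, $m=n$ and $\lambda=e^{-1/n}$, so that $H\le C\sqrt n$. As $s\to0$, the first term in (III.1) vanishes. So does the Gaussian error of choosing the coordinate of smallest absolute value. ∎

The next bound applies past the transition. It perturbs the densities without moving the Bayes decision boundary.

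**Theorem III.2.** *If $n\ge\ln G$, then $\Gamma_L(G,n)\ge c\sqrt{\ln G}/n$.*

*Proof.* Number the classes $0,\dots,G-1$ and put $a=\sqrt{2\ln G}>1$. In $\mathbb R^{G-1}$ take $\mu_0=0$. For $j\ge1$ take $\mu_j=ae_j$ and $\pi_j=\pi_0/G$. Then $\sum_{j\ge1}\pi_j\ge1/3$, and the posterior odds of class $j$ against class $0$ are $e^{a(x_j-a)}$. The Bayes classifier selects the largest coordinate if it exceeds $a$, and otherwise selects class $0$.

Let $\omega=C_1\sqrt n$ with $C_1$ large, and let $s=a/(4\omega)\le1/2$. In each class $j\ge1$, change the law of $y=x_j-a$ to

$$d\sigma=(1-s\sin\omega y)\,\varphi(y)\,dy.$$

The odds become $\psi(x_j-a)$, where $\psi(y)=e^{ay}(1-s\sin\omega y)$. We have $\psi(0)=1$ and $(\ln\psi)'\ge a/2$, so the Bayes classifier is unchanged.

Put $k(y)=\varphi(y)\Phi(a+y)^{G-1}$, where $\Phi$ is the normal distribution function. The error in each class $j\ge1$ increases by

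$$
s\int_0^\infty k(y)\sin\omega y\,dy=\frac{s\,k(0)}{\omega}-\frac{s}{\omega^2}\int_0^\infty k''(y)\sin\omega y\,dy .
$$

For $y\ge0$ we have $G\varphi(a+y)\le(2\pi)^{-1/2}$. It follows that $k(0)\ge\varphi(0)/2$. It also follows that the first two derivatives of $\Phi(a+y)^{G-1}$ are bounded in absolute value by $1$ and $1+a+y$, so $\int_0^\infty|k''|\le Ca$. For large $C_1$, the Bayes error therefore increases by at least $ca/\omega^2$.

It remains to correct the moments. Let $q$ have degree at most $n$, and assume $C_1\ge8$. A contour shift and (II.1) give

$$
\Big|\int q^2e^{i\omega y}d\gamma\Big|\le e^{-\omega^2/2}\|q(\cdot+i\omega)\|_0^2\le\kappa\|q\|_0^2,\qquad\kappa=e^{-\omega^2/4}.
$$

Lemma III.1 thus applies to $(1-\kappa)\sigma$. It gives $\nu\equiv_n\gamma$ within total variation distance $\kappa$ of $\sigma$. Replacing $\sigma$ by $\nu$ changes the Bayes error by at most $\kappa$, which is less than half of $ca/\omega^2$ when $C_1$ is large. ∎

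## IV. Upper Bounds for Worst-Case Bayes Error

The worst-case error of any fixed classifier is an upper bound on $B_n$. We use randomized classifiers whose probabilities are sums of reciprocals of functions

$$Z(x)=\sum_{k=1}^Jc_ke^{\langle\theta_k,x\rangle},\qquad c_k>0,\quad|\theta_k|\le R.$$

We call such a $Z$ an *exponential sum with $J$ terms and radius $R$*. We first show that matching moments prevents the expectation of $1/Z$ from falling much below its Gaussian value. We then construct the classifiers.

**Lemma IV.1.** *Let $R\ge1$, and let $r\ge1$ and $m\ge60r^2R^2$ be integers. Define*

$$T=\sum_{k=0}^m\exp\big(-k^r/m^{r-1}\big)\,\Pi_k .$$

*Then for every $|\theta|\le R$ and $f\in L^2(\gamma)\cap L^2(\gamma_\theta)$,*

$$\|Tf\|_\theta\le\exp\big(61r^2e^{-r}(1+|\theta|^2)\big)\,\|f\|_\theta .$$

*Proof.* The finitely many Hermite coefficients used by $T$ are continuous functionals on $L^2(\gamma_\theta)$. We may therefore assume that $f$ is a polynomial. Put $D=\max(1,|\theta|)$, and let $x_k$ be the norm of the level-$k$ part of $f$ in $L^2(\gamma_\theta)$.

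Expand $N_0^r=(N_\theta+\langle\theta,\nabla\rangle)^r$. A product containing $l$ factors $\langle\theta,\nabla\rangle$ maps level $k$ to level $k-l$ with norm at most $k^{r-l/2}D^l$. Using $2x_kx_{k-l}\le x_k^2+x_{k-l}^2$, we obtain

$$\langle N_0^rf,f\rangle_\theta\ge\sum_k(k^r-b_k)x_k^2,$$

where

$$b_k=\sum_{l=1}^r\binom rl(k+r)^{r-l/2}D^l=\big(k+r+D\sqrt{k+r}\big)^r-(k+r)^r.$$

If $k\ge16r^2D^2$, then $b_k\le e^{1/16}(e^{1/4}-1)k^r\le k^r$. Otherwise $b_k\le(22r^2D^2)^r$. So every polynomial $f$ satisfies

$$\langle N_0^rf,f\rangle_\theta\ge-(22r^2D^2)^r\|f\|_\theta^2 .$$

The flow $e^{-sN_0^r}f$ stays in a finite-dimensional space of polynomials. Differentiate its squared norm in $s$ and integrate up to $s=m^{1-r}$. Since $22r^2D^2/m\le1/e$, this gives

$$
\|e^{-m^{1-r}N_0^r}f\|_\theta\le\exp\big(m^{1-r}(22r^2D^2)^r\big)\|f\|_\theta\le\exp\big(60r^2e^{-r}D^2\big)\|f\|_\theta . \tag{IV.1}
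$$

The operator in (IV.1) differs from $T$ only by the terms with $k>m$. For $q$ of degree $k$, Cauchy–Schwarz gives

$$\Big|\int fq\,d\gamma\Big|\le e^{|\theta|^2/2}\|f\|_\theta\|q\|_{-\theta}.$$

Applying (II.1) to $q$ and then to $\Pi_kf$, we find for $k>m$ that

$$\|\Pi_kf\|_\theta\le e^{R^2/2+2R\sqrt k}\|f\|_\theta\le e^{k/3}\|f\|_\theta .$$

The coefficient of this term is at most $e^{-k}$. The omitted terms therefore have total norm at most $e^{-m/2}\|f\|_\theta\le r^2e^{-r}\|f\|_\theta$. Adding this to (IV.1) proves the lemma. ∎

The lemma leads to our main tool, which places no restriction on the dimension or the coefficients. Turning a mean-square estimate into a pointwise bound by a quadratic expression is a device familiar from Bazzi's work [11].

**Theorem IV.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $R\ge1$, $n\ge C_0(R^2+\ln J)$ and $\delta=C_0e^{-c_0\sqrt n/R}$. For every $\nu\equiv_n\gamma$ and every exponential sum $Z$ with $J$ terms and radius $R$,*

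$$
\int\frac{d\nu}{\sum_kc_ke^{\langle\theta_k,x\rangle}}\;\ge\;\int\frac{d\gamma}{\sum_kc_k\,e^{\delta(1+|\theta_k|^2)}\,e^{\langle\theta_k,x\rangle}} . \tag{IV.2}
$$

*Consequently, for every $\mu\in\mathbb R^d$ and $P\equiv_n\gamma_\mu$,*

$$\int Z^{-1}dP\ge e^{-2\delta R^2}\int Z^{-1}d\gamma_\mu . \tag{IV.3}$$

*Proof.* Put $m=\lfloor n/4\rfloor$. For large $C_0$ we have $R\le\sqrt m/100$ and $J\le e^m$. Let $r=\lfloor\sqrt{m/60}/R\rfloor$ and $\delta_1=122r^2e^{-r}$. Let $Z^+$ be the denominator on the right of (IV.2), with $\delta_1$ in place of $\delta$. Define

$$f=1/Z^+,\qquad I=\int f\,d\gamma,\qquad u=Tf .$$

Then $u$ has degree at most $m$, and $\int u\,d\gamma=I$. Since $e^{\langle\theta,x\rangle}d\gamma=e^{|\theta|^2/2}d\gamma_\theta$, Lemma IV.1 applied to each term of $Z$ gives

$$\int u^2Z\,d\gamma\le\int f^2Z^+d\gamma=I. \tag{IV.4}$$

We will use the inequality $1/Z\ge2u-u^2Z$ after replacing $Z$ by a polynomial.

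Let $s=2m+1$ and $E(t)=\sum_{l<s}t^l/l!$. Because $s-1$ is even, $E$ is positive on $\mathbb R$, and Taylor's theorem gives

$$e^t\big(1-|t|^s/s!\big)\le E(t)\le e^t+|t|^s/s! .$$

Write $t_k=\langle\theta_k,x\rangle$ and $\tilde Z=\sum_kc_kE(t_k)$. By (II.1),

$$
\int u^2\frac{|t_k|^s}{s!}\,d\gamma\le\frac{(4R\sqrt m)^s}{s!}\|u\|_0^2\le e^{-2m}\|u\|_0^2\le e^{-m}\int u^2e^{t_k}d\gamma .
$$

The polynomial $u^2\tilde Z$ has degree at most $4m\le n$. Together with (IV.4), this yields

$$\int u^2\tilde Z\,d\nu=\int u^2\tilde Z\,d\gamma\le(1+e^{-m})I .$$

Let $\Omega=\{x:\max_k|t_k|\le m/4\}$. On $\Omega$ we have $|t_k|^s/s!\le(e/8)^s\le e^{-m}$, so $\tilde Z\ge(1-e^{-m})Z$ there. Markov's inequality with the moment of order $4m$ gives

$$\nu(\Omega^c)\le J(8R/\sqrt m)^{4m}\le e^{-9m}.$$

The function $\ln f$ is $R$-Lipschitz, so (A3) gives $\|u\|_0\le\|f\|_0\le e^{R^2}I$. By Cauchy–Schwarz and moment matching, $\int_{\Omega^c}|u|\,d\nu\le e^{-m}I$. Therefore

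$$
\int\frac{d\nu}Z\ge\int_\Omega(2u-u^2Z)\,d\nu\ge\Big(2-2e^{-m}-\frac{1+e^{-m}}{1-e^{-m}}\Big)I\ge(1-5e^{-m})I .
$$

This proves (IV.2) for every $\delta\ge\delta_1+6e^{-m}$, and hence for the stated $\delta$. Translation changes only the coefficients of an exponential sum, so (IV.3) follows. ∎

We now build a classifier. For the rest of this section, $\mathbb E$ refers to the Gaussian model $X=\mu_Y+\xi$, where $Y\sim\pi$ and $\xi\sim\gamma$ are independent. Let $p_i(x)$ be the posterior probabilities in this model, $p_*=\max_ip_i$, and $D_{ij}=|\mu_i-\mu_j|$.

The natural choice is $w_i=p_i^\beta/\sum_jp_j^\beta$, but the radius of $1/w_i$ grows with the distances between the means. We therefore lower the exponent for distant pairs:

$$
v_i=\Big(\sum_j(p_j/p_i)^{\beta_{ij}}\Big)^{-1},\qquad\beta_{ij}=\beta\min(1,\rho/D_{ij}), \tag{IV.5}
$$

with $\beta_{ij}=\beta$ if $D_{ij}=0$. This way of combining pairwise odds appears in [12]. The inequality $\sum_iv_i\le1$ proved below is known for reciprocal matrices [13].

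**Lemma IV.2.** *Let $\beta\ge1$, $0<\epsilon<1/2$ and $\rho\ge8\sqrt{\ln(G/\epsilon)}$. Then $v$ is a classifier, each $1/v_i$ is an exponential sum with $G$ terms and radius $\beta\rho$, and*

$$\mathbb E\Big[p_*\sum_i(w_i-v_i)_+\Big]\le3\epsilon . \tag{IV.6}$$

*The Gaussian error of $v$ is at most $B(\mu)+1/\beta+3\epsilon$.*

*Proof.* The numbers $a_{ij}=(p_j/p_i)^{\beta_{ij}}$ satisfy $a_{ij}a_{ji}=1$. Hence

$$\sum_iv_i=\tfrac12\sum_{i,j}\big(v_i^2a_{ij}+v_j^2a_{ji}\big)\ge\Big(\sum_iv_i\Big)^2,$$

so $\sum_iv_i\le1$. The claim about the radius holds because $p_j/p_i$ is a positive multiple of $e^{\langle\mu_j-\mu_i,x\rangle}$.

Let $F_i=\sum_{j:D_{ij}>\rho}a_{ij}$. From $1/v_i\le1/w_i+F_i$ we get $w_i-v_i\le w_i\min(1,F_i)$. Also $w_i\le(p_i/p_*)^\beta\le p_i/p_*$. The left side of (IV.6) is thus at most $\mathbb E\min(1,F_Y(X))$.

Put $\Lambda=\ln(G/\epsilon)$. Outside an event of probability at most $2\epsilon$, we have $\pi_Y\ge\epsilon/G$ and $\langle\mu_j-\mu_Y,\xi\rangle\le D_{Yj}\sqrt{2\Lambda}$ for all $j$. In that case, whenever $D=D_{Yj}>\rho$,

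$$\ln(p_j/p_Y)\le\Lambda+D\sqrt{2\Lambda}-D^2/2\le-D^2/4 .$$

So $a_{Yj}\le e^{-\rho D/4}\le\epsilon/G$ and $F_Y\le\epsilon$. This proves (IV.6).

Finally, with $y_i=p_i/p_*$,

$$\sum_iw_i(p_*-p_i)\le\sum_ip_i\,y_i^{\beta-1}(1-y_i)\le1/\beta .$$

Thus $w$ loses at most $1/\beta$ in accuracy against the Bayes classifier. By (IV.6), passing from $w$ to $v$ loses at most $3\epsilon$ more. ∎

**Theorem IV.2.** *Let $0<\epsilon<1/2$ and $\Lambda=\ln(G/\epsilon)$. The following hold for every dimension and all means and priors.*

*(a) If $n\ge C\epsilon^{-2}\Lambda\ln^2(\Lambda/\epsilon)$, then $B_n(\mu)\le B(\mu)+5\epsilon$.*

*(b) If $n\ge C\epsilon^{-2}\Lambda\ln^2(1/\epsilon)$, then $B_n(\mu)\le B((1-\epsilon)\mu)+5\epsilon$.*

*Proof.* Take $\beta=1/\epsilon$, $\rho=8\sqrt\Lambda$ and $R=\beta\rho$. In both cases Theorem IV.1 applies with $J=G$.

In case (a) we have $2\delta R^2\le\epsilon$. By (IV.3), the accuracy of $v$ under any $P_i\equiv_n\gamma_{\mu_i}$ is at least $e^{-\epsilon}$ times its Gaussian accuracy. Lemma IV.2 finishes this case.

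In case (b) we have $\delta\le\epsilon^2/2$. Put $t=1-\epsilon$, and let $v$ and $\beta_{ij}$ be given by (IV.5) for the means $t\mu$. Define $h$ by the same formula and the same exponents, with $p_j$ replaced by $\pi_je^{-t|x-\mu_j|^2/2}$. The first step of Lemma IV.2 shows that $h$ is a classifier. With $\theta_j=\beta_{ij}t(\mu_j-\mu_i)$,

$$\frac1{v_i(t\mu_i+z)}=\sum_j(\pi_j/\pi_i)^{\beta_{ij}}e^{-\beta_{ij}t^2D_{ij}^2/2}e^{\langle\theta_j,z\rangle},$$

$$\frac1{h_i(\mu_i+z)}=\sum_j(\pi_j/\pi_i)^{\beta_{ij}}e^{-\beta_{ij}tD_{ij}^2/2}e^{\langle\theta_j,z\rangle}.$$

Each coefficient in the first sum is at least $e^{\epsilon^2|\theta_j|^2/2}$ times the corresponding coefficient in the second. So (IV.2) gives $\int h_i\,dP_i\ge e^{-\delta}\int v_i\,d\gamma_{t\mu_i}$. Sum with weights $\pi_i$ and apply Lemma IV.2. ∎

Part (a) and Theorem III.1(a) give the transition stated in the introduction. Part (b) and Theorem III.1(a) give the exact order $\ln G$ for each sufficiently small fixed $\epsilon$.

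To obtain the rate past the transition, we bound the effect of a small change in signal strength. A bound of order $\sqrt d$ is given in [14]. The following one does not depend on $d$.

**Lemma IV.3.** *For $t\ge1$, $B(\mu)-B(t\mu)\le\sqrt{\ln G}\,\ln t$.*

*Proof.* The function $A(t)=1-B(t\mu)$ is a maximum over classifiers of smooth, uniformly Lipschitz functions of $t$. By rescaling the means, it suffices to show that $A'(1)\le\sqrt{\ln G}$ whenever this derivative exists. It can then be computed with a Bayes classifier held fixed. If $\chi$ indicates that this classifier is correct, then

$$A'(1)=\mathbb E\big[\chi\langle\mu_Y,\xi\rangle\big].$$

Let $\xi'\sim\gamma$ be independent of $(Y,\xi)$. Define $g(y)=\mathbb E[\mu_Y\mid X+\xi'=y]$ and $b(x)=\mathbb E\,g(x+\xi')$. The field $b$ is smooth, and it and its derivative are bounded.

The function $M(x)=\max_i\pi_i\varphi(x-\mu_i)$ is Lipschitz and decays rapidly. On the decision region of class $i$, its gradient is $-(x-\mu_i)M$ almost everywhere. The identity $\int\operatorname{div}(bM)\,dx=0$ therefore reads $\mathbb E[\chi(\operatorname{div}b(X)-\langle b(X),\xi\rangle)]=0$. Hence $A'(1)=\mathbb E[\chi S]$, where

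$$S=\langle\mu_Y-b(X),\xi\rangle+\operatorname{div}b(X).$$

By (A4), applied conditionally on $Y$, we have $\mathbb ES=0$ and

$$\mathbb ES^2\le\mathbb E|\mu_Y-b(X)|^2+\mathbb E\|\nabla b(X)\|_{HS}^2\le\mathbb E|\mu_Y-g(X+\xi')|^2 .$$

The second inequality is Bessel's inequality in $\xi'$, because $\nabla b(x)=\mathbb E[g(x+\xi')\xi'^{\,T}]$. The last expectation is the minimum mean-square error at signal-to-noise ratio $1/2$. By (A5) it is at most $4\ln G$. Thus $A'(1)=\mathbb E[(\chi-\frac12)S]\le\sqrt{\ln G}$. ∎

**Theorem IV.3.** *If $n\ge2$ and $n\ge C\ln G\,\ln^6n$, then $\Gamma_L(G,n)\le C\sqrt{\ln G}\,\ln^6n/n$.*

*Proof.* Put

$$\beta=3\ln n,\qquad K=\lceil\log_2n\rceil,\qquad\rho=c_1\sqrt n/\ln^3n,$$

where $c_1$ is a small absolute constant. For large $C$, the hypothesis makes $n$ large and gives $\rho\ge8\sqrt{\ln(Gn)}$.

The classifier makes successively sharper choices among successively closer classes. It first draws $j_0$ according to $v$ from (IV.5), stopping with an error if $v$ gives no output. For $k=1,\dots,K$, it then draws $j_k$ from

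$$S_k=\{j:D_{j,j_{k-1}}\le2^{-k}\rho\}$$

with probability proportional to $p_j^{2^k\beta}$. Its output is $j_K$.

The probability of each possible path $(j_0,\dots,j_K)$ is the reciprocal of an exponential sum. This sum has at most $G^{K+1}$ terms and radius $R=(2K+1)\beta\rho=O(c_1\sqrt n/\ln n)$. For small $c_1$, Theorem IV.1 applies with $2\delta R^2\le1/n$. We sum the multiplicative bound (IV.3) over paths and classes. This shows that replacing the Gaussians by any moment-matching measures lowers the accuracy by at most $1/n$.

It remains to bound the Gaussian error. By (IV.6), at a cost of $3/n$ we may suppose that $j_0$ is drawn according to $w$ from $S_0=\{1,\dots,G\}$. Fix $x$ and a class $*$ of largest posterior. We bound the mean of the loss $p_*-p_{j_K}$. If $p_*<1/n$, it is at most $1/n$, so assume $p_*\ge1/n$.

Let $M_k=\max_{j\in S_k}p_j$. Say that stage $k$ *succeeds* if $p_{j_k}\ge e^{-2^{-k}}M_k$. Each set $S_k$ with $k\ge1$ contains the previous choice. So if all earlier stages succeed, then $M_k\ge e^{-2}p_*$. The conditional probability that stage $k$ fails is then at most

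$$\sum_{j:\;p_j<e^{-2^{-k}}M_k}(p_j/M_k)^{2^k\beta}\le e^{1-\beta}/M_k\le e^3/n^2 .$$

Thus all stages succeed except with probability $O(1/n)$.

Suppose they all succeed. Let $k$ be the last stage with $*\in S_k$, and put $s=2^{-k}$. Then

$$p_{j_k}\ge e^{-s}p_*,\qquad p_*-p_{j_K}\le2sp_* .$$

If $k=K$, the loss is at most $2/n$. Otherwise $*\notin S_{k+1}$, which means that $\tau D_{*,j_k}>s$ for $\tau=2/\rho$.

In the latter case we compare the loss with the value of a second observation $\tau\mu_Y+\xi'$. Given $X=x$, that observation raises the best accuracy by

$$V(x)=\int\max_jp_j(x)\varphi(y-\tau\mu_j)\,dy-p_*(x)\ge0 .$$

Keep only $*$ and $j_k$ in the maximum. With $\sigma=\tau D_{*,j_k}>s$ and a standard normal scalar $\zeta$,

$$
V(x)\ge p_*\,\mathbb E\big(e^{-s+\sigma\zeta-\sigma^2/2}-1\big)_+\ge p_*\,\mathbb E\big(e^{-s+s\zeta-s^2/2}-1\big)_+\ge sp_*\,\mathbb E(\zeta-\tfrac32)_+ .
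$$

The middle step is conditional Jensen's inequality. The last uses $e^y-1\ge y$ and $s\le1$.

In every case, then, the mean loss at $x$ is $O(V(x)+1/n)$. The two observations together are equivalent to one with means $\sqrt{1+\tau^2}\,\mu$. Lemma IV.3 gives

$$\mathbb EV(X)=B(\mu)-B\big(\sqrt{1+\tau^2}\,\mu\big)\le\tfrac12\tau^2\sqrt{\ln G}.$$

Since $\tau^2=4\ln^6n/(c_1^2n)$, the theorem follows. ∎

## V. Comparison to Error With Unequal Covariances

By Theorem III.1(b), QDA needs at least of order $G^2$ moments. We now show that this is correct up to logarithmic factors. The proof applies the method of Diakonikolas and Kane [10] to a whole decision region at once.

**Theorem V.1.** *For $n\ge2$, $\Gamma_Q(G,n)\le CG\ln^2n/\sqrt n$.*

*Proof.* We may assume that $n$ is large. Use the Gaussian Bayes classifier, breaking ties by the smallest index. Fix a class and change coordinates so that its Gaussian is $\gamma$. Its decision region, if nonempty, contains a set

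$$F=\{x:q_j(x)<0\text{ for all }j\}$$

of the same Gaussian measure. Here the $q_j$ are fewer than $G$ nonconstant polynomials of degree at most two, scaled so that $\|q_j\|_0=1$. It suffices to show that $\nu(F)\ge\gamma(F)-CG\ln^2n/\sqrt n$ for every $\nu\equiv_n\gamma$.

Take $U$ from (A6) with $b=\sqrt n/2$. Put $t=\lceil4\ln n\rceil$ and $\omega=c\sqrt n/\ln^2n$, with $c$ so small that $\omega(\mathbb EU^{2t})^{1/(2t)}\le1/10$. The operator $W=\mathbb E\cos(U\sqrt{N_0})$ is a contraction on $L^2(\gamma)$. It preserves Gaussian integrals, and its values are polynomials of degree at most $n/4$.

Let $S$ be the set of points of $F$ at which, for every $j$,

$$|\nabla q_j|\le\omega|q_j|,\qquad\|\nabla^2q_j\|_{HS}\le\omega^2|q_j|,\qquad n^{-2}\le|q_j|\le n .$$

By (A6) and Chebyshev's inequality, $\gamma(F\setminus S)\le CG/\omega$.

For a fixed $j$, split $S$ into $O(\ln n)$ pieces $S'$, on each of which $a\le-q_j\le2a$ for some $a>0$. Within distance $y$ of $S'$, Taylor's formula gives $|1+q_j/(2a)|\le(1+\omega y)^2/2$. Finite propagation speed from (A6) and Minkowski's inequality then give

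$$\big\|(1+q_j/(2a))^t\,W1_{S'}\big\|_0\le2^{-t}\,\mathbb E(1+\omega|U|)^{2t}\le0.605^t\le n^{-2}.$$

The polynomial on the left has degree at most $n/2$, so it has the same norm in $L^2(\nu)$. Where $q_j\ge0$, its absolute value is at least $|W1_{S'}|$.

Put $u=W1_S$. Summing over the pieces and over $j$ gives $\int_{F^c}|u|\,d\nu\le CGn^{-2}\ln n$. Hence

$$
\nu(F)\ge\int_F(2u-u^2)\,d\nu\ge\int(2u-u^2)\,d\gamma-2\int_{F^c}|u|\,d\nu\ge\gamma(S)-CGn^{-2}\ln n .
$$

Combining this with the bound on $\gamma(F\setminus S)$ completes the proof. ∎

## VI. Discussion and Some Open Questions

We have determined, up to lower-order factors, how many moments protect a Gaussian model against a larger Bayes error. The answer is about $\ln G$ for LDA and about $G^2$ for QDA.

We have not removed the factor $(\ln\ln G)^2$ when no loss in signal-to-noise ratio is allowed. It is open whether $(1+\eta)\ln G$ moments already force $\Gamma_L\to0$. The factor $\ln^6n$ in Theorem IV.3 may also be unnecessary.

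The QDA lower bound uses nearly singular covariances. It would be useful to know the required number of moments when $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$, as a function of $\kappa$ and $G$.

Finally, we assumed that the moments agree exactly. The number of samples needed to certify the Gaussian error from estimated moments remains to be determined.

## Appendix: Results Used in the Proofs

**(A1)** If the Hankel matrix $(s_{i+j})_{0\le i,j\le m}$ is positive definite, then $s_0,\dots,s_{2m}$ are the moments of a positive measure on $\mathbb R$ [15].

**(A2)** By Mehler's formula, the orthonormal Hermite polynomials $H_k$ on $\mathbb R$ satisfy, for $0<\lambda<1$,

$$\sum_k\lambda^kH_k(x)^2=(1-\lambda^2)^{-1/2}e^{\lambda x^2/(1+\lambda)}.$$

**(A3)** If $F$ is $R$-Lipschitz, then $\int e^{2F}d\gamma\le\exp(2\int F\,d\gamma+2R^2)$ [16]. By Jensen's inequality, $\|e^F\|_0\le e^{R^2}\int e^Fd\gamma$.

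**(A4)** Let $U:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded derivative. Under $\gamma$, the function $\langle U,x\rangle-\operatorname{div}U$ has mean zero and second moment at most $\int(|U|^2+\|\nabla U\|_{HS}^2)\,d\gamma$ [17, Sec. 1.3].

**(A5)** Let $\operatorname{mmse}(s)$ be the minimum mean-square error in estimating $\mu_Y$ from $\sqrt s\,\mu_Y+\xi$. It is nonincreasing in $s$, and by [18],

$$\tfrac12\int_0^s\operatorname{mmse}(t)\,dt=I(Y;\sqrt s\,\mu_Y+\xi)\le\ln G .$$

**(A6)** Section V uses the following four facts.

- The operator $\cos(y\sqrt{N_0})=\sum_k\cos(y\sqrt k)\Pi_k$ is a contraction on $L^2(\gamma)$ and enlarges supports by Euclidean distance at most $|y|$. See [10, Lemma 3], which credits the support property to van Neerven and Portal.
- For each $b>0$ there is a real random variable $U$ whose characteristic function is supported in $[-b,b]$, with $(\mathbb EU^{2t})^{1/(2t)}\le Ct\ln^2(2t)/b$ for all integers $t\ge1$ [10, Cor. 13].
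- If $q$ has degree at most two and $\omega>0$, then $|\nabla q|\le\omega|q|$ and $\|\nabla^2q\|_{HS}\le\omega^2|q|$ outside a set of Gaussian measure at most $C/\omega$ [10, Lemma 7].
- If $q$ has degree at most two and $\|q\|_0=1$, then $\gamma(|q|\le s)\le C\sqrt s$ [19].
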